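\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\tr{\mathop{\rm tr}}
\def\row{\mathop{\rm row}}
\def\Var{\mathop{\rm Var}\nolimits}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\vol{\mathsf{v}}

\title{Determinant Weighted Random Sign Matrices\\ and the Generalized Semicircle Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{center}{\bf Abstract}\end{center}

We weight the uniform measure on all $n\times n$ matrices with entries $\pm1$ by $|\det X|^{2\mu}$, where $\mu/n\to c>0$. For $c$ below a small absolute constant, we compute the normalizing constant up to a factor $e^{o(n^2)}$, and we prove that the eigenvalue distribution of the associated chiral matrix converges to the two-interval law found by Bouali in the Gaussian case. This gives, up to a factor $e^{o(n^2)}$, the number of sign matrices with $|\det X|\ge\theta^nn^{n/2}$, for $\theta$ in a small interval to the right of the typical value $e^{-1/2}$. Some restriction on $c$ is necessary: the formula for the normalizing constant is false for $c\ge5$.

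\section{Introduction}

The semicircle law of Wigner does not depend on the distribution of the entries. A one-parameter deformation of it appears in (Bouali 2014 \cite{B}). If the Gaussian weight on Hermitian matrices is multiplied by $|\det X|^{2\mu}$ with $\mu/n\to c$, the rescaled eigenvalues follow the law $\nu_c$ with density
$$f_c(t)=\frac{\sqrt{(t^2-a^2)(b^2-t^2)}}{\pi|t|}\quad(a\le|t|\le b),\qquad a^2,\,b^2=1+c\mp\sqrt{1+2c}.$$
The proof uses Laguerre polynomials, and so it is tied to Gaussian entries. We ask whether $\nu_c$ shares the universality of the semicircle law, in the basic test case of a matrix of independent signs.

The logarithm of the weight is of order $n^2$, so this is a question on large deviations. For Gaussian matrices these are well understood (Ben Arous, Guionnet 1997 \cite{BG}), (Hiai, Petz 1998 \cite{HP}). There are also results at slower speeds, for heavier tails (Bordenave, Caputo 2014 \cite{BC}) and for the largest eigenvalue of sign matrices (Guionnet, Husson 2020 \cite{GH}). For the spectral measure of sign matrices, concentration gives upper bounds at speed $n^2$ (Guionnet, Zeitouni 2000 \cite{GZ}), which do not identify the rate; see the account in (Han 2026 \cite{Han}). As for the determinant of a sign matrix, its typical size and its fluctuations are known (Tao, Vu 2006 \cite{TV}), (Nguyen, Vu 2014 \cite{NV}), and so are its moments of order $2$, $4$ and $6$ (Nyquist, Rice, Riordan 1954 \cite{NRR}), (Beck, Lv, Potechin 2026 \cite{BLP}).

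Here we obtain the exact exponential rate of the moments of order $2cn$, together with the limit law $\nu_c$, for all sufficiently small $c>0$. The answer is the same as for rows uniform on a sphere. For polynomial potentials at high temperature, an agreement of this type was put forward in physics (Cugliandolo, Kurchan, Parisi, Ritort 1995 \cite{CKPR}). But the determinant is not a small smooth perturbation, however small $c$ may be. It opens a gap in the limiting spectrum. Moreover, given the other rows, a row $\xi$ has weight $|\langle\xi,u\rangle|^{2\mu}$, where $u$ is normal to them. The mean of this weight depends at exponential order on the distribution of the coordinates of $u$, so a row of signs cannot simply be exchanged for a spherical row.

Our idea is to cut the matrix into a thin block and a thick block. The moment becomes a pairing of two measures on a Grassmannian. By harmonic analysis we bound it by two energies, one for each block, whose kernels are smoother than the original one. In these energies the rows can be exchanged. The matching lower bound comes from analytic continuation. We make no claim about symmetric sign matrices, or about individual extreme eigenvalues.

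In section 2 we state the results and deduce them from three estimates. In section 3 we prove these estimates, using concentration inequalities.

Let $X$ be uniform on $\{\pm1\}^{n\times n}$. For a matrix $Y$ with $n$ columns put $\vol(Y)=\det(YY^T/n)$, so that $\vol(X)=n^{-n}(\det X)^2\le1$. For $\mu>0$ our model is the probability
$$\Prob_{n,\mu}(X)=\frac{2^{-n^2}\vol(X)^\mu}{Z_{n,\mu}},\qquad Z_{n,\mu}=\E\,\vol(X)^\mu.$$

\section{Statistical eigenvalues distribution}

Let $s_1,\dots,s_n$ be the singular values of $X/\sqrt n$. We write $\nu_X$ for the empirical eigenvalue distribution of the chiral matrix
$$\sqrt{\frac{1+2c}{2n}}\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
With this scaling $\nu_X$ has the same second moment $c+\frac12$ as $\nu_c$. The convergence of $\nu_X$ to $\nu_c$ is equivalent to that of $\frac1n\sum\delta_{s_i^2}$ to the Marchenko--Pastur law of mean $1$ and ratio $1/(1+2c)$.

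The symbol $\E^\circ$ will mean that rows of signs are replaced by independent rows uniform on the sphere of radius $\sqrt n$. For $N\le n$ such rows, the Gram--Schmidt process expresses $\vol$ as a product of independent beta variables (see Rouault 2007 \cite{Ro}). Hence
$$S_N(\mu):=\E^\circ\vol^\mu=\prod_{i=0}^{N-1}\frac{\Gamma(\frac{n-i}2+\mu)\,\Gamma(\frac n2)}{\Gamma(\frac{n-i}2)\,\Gamma(\frac n2+\mu)}.$$
If $N/n\to\delta$ and $\mu/n\to c$, Stirling's formula gives
$$\frac1{n^2}\log S_N(\mu)\to\Phi_\delta(c)=\int_0^c\!\int_0^\delta\log\Big(1-\frac t{1+2u}\Big)dt\,du.$$
For $\Phi=\Phi_1$ one finds
$$\Phi(c)=c^2\log\Big(1+\frac1{2c}\Big)-\frac c2-\frac14\log(1+2c),\qquad\Phi'(c)=2c\log\Big(1+\frac1{2c}\Big)-1.$$
Our main result is the following.

\begin{theorem}\label{main}--- There is an absolute constant $c_0>0$ such that, if $\mu_n/n\to c\in(0,c_0)$, then
\begin{enumerate}
\item $\displaystyle\lim_{n\to\infty}\frac1{n^2}\log Z_{n,\mu_n}=\Phi(c)$;
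\item for every weak neighbourhood $\cal U$ of $\nu_c$,
$$\limsup_{n\to\infty}\frac1{n^2}\log\Prob_{n,\mu_n}(\nu_X\notin{\cal U})<0.$$
\end{enumerate}
\end{theorem}

By the Borel--Cantelli lemma, $\nu_X$ then converges almost surely to $\nu_c$, under any coupling of the matrices. The theorem also has an enumerative form.

\begin{corollary}\label{count}--- Let $0<c<c_0$ and $\theta=e^{-1/2}(1+\frac1{2c})^c$. The number of $n\times n$ sign matrices with $|\det X|\ge\theta^nn^{n/2}$ is $2^{n^2}e^{-n^2I(c)+o(n^2)}$, where
$$I(c)=c^2\log\Big(1+\frac1{2c}\Big)-\frac c2+\frac14\log(1+2c).$$
If $X$ is chosen uniformly among them, $\nu_X$ converges in probability to $\nu_c$.
\end{corollary}

The constant $c_0$ given by the proof is very small. It cannot be taken infinite.

\begin{proposition}\label{large}--- Let $\mu_n=cn$. Assertion 1 of theorem \ref{main} is false for every $c\ge5$. The set of $c$ for which $\nu_X$ does not converge in probability to $\nu_c$ is unbounded.
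\end{proposition}

\subsection{Grassmannian method}

Let $D\le n/1000$, and let $\cal G$ be the set of $D$-dimensional subspaces of $\R^n$, with its uniform probability. We write $P_F$ for the orthogonal projection on $F$, and $P_F|_E$ for its compression to $E$. For $s>0$ define two kernels on $\cal G$ by
$${\sf C}_s(E,E')\propto\det(P_{E'}|_E)^s,\qquad{\sf K}_s(E,E')\propto\E_F\det(P_F|_E)^s.$$
Here $F$ is uniform among the subspaces of dimension $2D$ containing $E'$, and both kernels are normalized to have mean $1$. They are $O(n)$-invariant. They are therefore symmetric, since an orthogonal map can exchange $E$ and $E'$.

The space $L^2({\cal G})$ is the sum of inequivalent irreducible subspaces $H_\lambda$, indexed by the partitions $\lambda$ with at most $D$ parts. Let $W_l$ be the matrix with columns $e_{2j-1}+\sqrt{-1}\,e_{2j}$, $j\le l$. Then $H_\lambda$ is generated by the highest weight vector
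$$p_\lambda(E)=\prod_{l=1}^D\det(W_l^TP_EW_l)^{\lambda_l-\lambda_{l+1}}$$
(Strichartz 1975 \cite{St}). Number the rows and columns of the diagram of $\lambda$ from $0$, and attach to the box $(i,j)$ the number $x=i-2j$. The eigenvalue of the cosine transform ${\sf C}_s$ on $H_\lambda$ is
\begin{equation}\label{cos}\gamma_\lambda(s)=\prod_{\text{boxes}}\frac{2s+x}{2s+n-x}\end{equation}
(\'Olafsson, Pasquale 2012 \cite{OP}). For an integer $s$, it is positive if $\lambda_1\le s$ and zero otherwise.

\begin{lemma}\label{eigen}--- The eigenvalue of ${\sf K}_s$ on $H_\lambda$ is $\gamma_\lambda(s)r_\lambda$, where $r_\lambda\ge8^{-|\lambda|}$ does not depend on $s$. For every integer $1\le k\le D/2$,
$$\gamma_\lambda(k)^2\le\big(\gamma_\lambda(100D)\,r_\lambda\big)\big(\gamma_\lambda(k)\,r_\lambda\big).$$
\end{lemma}
{\bf Proof.}--- The mean of $\det(P_{E''}|_E)^s$ over $E''\subset F$ is proportional to $\det(P_F|_E)^s$. So ${\sf K}_s$ is the composition of ${\sf C}_s$ with the Markov operator $E'\subset F\supset E''$. We recall how to compute the eigenvalue $r_\lambda$ of the latter (compare Grinberg 1986 \cite{Gr}).

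The formula for $p_\lambda$ makes sense for subspaces of any dimension. Its mean over the $d$-dimensional subspaces of a $d'$-dimensional space $F$, where $d\ge D$, is $p_\lambda(F)\prod\frac{d-x}{d'-x}$. For real columns in $W_l$ this is a product of beta integrals, by Gram--Schmidt, and the identity is polynomial in these columns. Since $W_l^TW_l=0$, we also have $p_\lambda(E^\perp)=(-1)^{|\lambda|}p_\lambda(E)$. Applying this to $E''\subset F$ and to $F^\perp\subset E'^\perp$ gives
$$r_\lambda=\prod_{\text{boxes}}\frac{D-x}{2D-x}\cdot\frac{n-2D-x}{n-D-x}.$$
The second factor is at least $\frac12$. The first decreases with $x\le i$, so its geometric mean along a column is at least $\binom{2D}D^{-1/D}\ge\frac14$.

For the last assertion we may assume $\lambda_1\le k$. Then $|x|\le D$, and each box contributes at least $\frac{199}2\cdot\frac{n-D}{n+201D}\ge64$ to $\gamma_\lambda(100D)/\gamma_\lambda(k)$.\\

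Let $\Xi$ consist of the first $D$ rows of $X$, and $Y$ of the others. With $E=\row\Xi$ and $V=\ker Y$ we have
\begin{equation}\label{split}\vol(X)=\vol(\Xi)\,\vol(Y)\det(P_V|_E).\end{equation}
Matrices which are not of full rank always get weight zero. Define two positive measures on $\cal G$ by
$$\int f\,d\sigma_k=\frac{\E[\vol(\Xi)^kf(E)]}{S_D(k)},\qquad\int f\,d\tau_k=\frac{\E[\vol(Y)^kf(V)]}{S_{n-D}(k)}.$$
For spherical rows both would be the uniform probability. Proposition \ref{key} will provide constants $\delta_0\le10^{-3}$ and $c_0\le\delta_0/4$ such that, for integers
\begin{equation}\label{range}\delta_0n/2\le D\le\delta_0n,\qquad1\le k\le c_0n,\end{equation}
the following three estimates hold:
\begin{gather}
\iint{\sf K}_{100D}\,d\sigma_k\,d\sigma_k\le e^{o(n^2)},\label{thin}\\
\iint{\sf K}_k\,d\tau_k\,d\tau_k\le e^{o(n^2)},\label{thick}\\
\sigma_k({\cal G})=e^{o(n^2)},\qquad\tau_k({\cal G})=e^{o(n^2)}.\label{mass}
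\end{gather}
Let $\sigma_k^\lambda,\tau_k^\lambda$ be the components of these measures in $H_\lambda$. The kernels of integer index have finite expansions. So lemma \ref{eigen} and the Cauchy--Schwarz inequality give, for $k$ and $k'$ as in (\ref{range}),
\begin{equation}\label{CS}\sum_\lambda\gamma_\lambda(k)\,\|\sigma_{k'}^\lambda\|_2\,\|\tau_k^\lambda\|_2\le e^{o(n^2)}.\end{equation}

For the lower bound we need to remove small singular values. Put $\vol_\e(X)=\prod(s_i+\e)^2$.

\begin{lemma}\label{flip}--- Let $\e>0$ be small and $n$ large. Every sign matrix $X$ can be changed in at most $2\sqrt\e\,n^2$ entries into a sign matrix $X'$ with $\vol(X')\ge e^{-C\sqrt\e\,n}\vol_\e(X)$, where $C$ is absolute.
\end{lemma}
{\bf Proof.}--- Flip the entries independently with probability $p=\sqrt\e$. Then $X'-(1-2p)X$ has independent centred entries of variance $v=4p(1-p)$. Its distinct minors are orthogonal. With $e_l$ the elementary symmetric functions, it follows that
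$$\E\,\vol(X')=\sum_{m=0}^nm!\,(v/n)^m(1-2p)^{2(n-m)}e_{n-m}(s_1^2,\dots,s_n^2).$$
Keep only the term $m=\#\{i:s_i<p\}$, and in it only the product of the $s_i\ge p$. For these $s_i+\e\le(1+p)s_i$. For the others $(s_i+\e)^2\le4\e$, while $m!(v/n)^m\ge(4\e)^me^{-4\e n/v}$. Hence $\E\,\vol(X')\ge e^{-Cpn}\vol_\e(X)\ge e^{-Cpn}\e^{2n}$. The probability of more than $2pn^2$ flips is exponentially small in $n^2$, and $\vol\le1$, so this event can be discarded.\\

{\bf Proof of theorem \ref{main}.}--- Since $\vol\le1$, the function $Z_{n,\mu}$ decreases with $\mu$, and $\Prob_{n,\mu}\le(Z_{n,k}/Z_{n,\mu})\,\Prob_{n,k}$ for $k=\lfloor\mu\rfloor$. So we may assume that $\mu_n=k$ is an integer.

{\bf First step: upper bound.} By (\ref{split}) and (\ref{CS}),
\begin{equation}\label{upper}
\begin{aligned}\E\big[\vol(\Xi)^{k'-k}\vol(X)^k\big]&=S_n(k)\frac{S_D(k')}{S_D(k)}\iint{\sf C}_k\,d\sigma_{k'}\,d\tau_k\\
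&\le e^{o(n^2)}S_n(k)\frac{S_D(k')}{S_D(k)}.\end{aligned}
\end{equation}
The case $k'=k$ is the upper bound in assertion 1.

{\bf Second step: lower bound.} Consider the rational function
$$h(\alpha)=\sum_\lambda\gamma_\lambda(k)\,\gamma_\lambda(\alpha n)\,\langle\sigma_k^\lambda,\tau_k^\lambda\rangle.$$
If ${\rm Re}\,\alpha\ge-\frac14$, each factor of $\gamma_\lambda(\alpha n)$ in (\ref{cos}) has modulus at most $1$. Thus $|h|\le e^{o(n^2)}$ on this half-plane, by (\ref{CS}). At the interior point $\alpha=0$ only the empty partition contributes, so $h(0)=e^{o(n^2)}$ by (\ref{mass}).

Fix $A>0$. In the half-plane slit along $[A,A+1]$, the slit has a positive harmonic measure seen from $0$, independent of $n$. Since $\log|h|$ is subharmonic, there is $\alpha=\alpha_n\in[A,A+1]$ with $|h(\alpha)|\ge e^{-o(n^2)}$.

This value has a probabilistic meaning. Given $X$, draw $E^*$ with density ${\sf C}_{\alpha n}(E,\cdot)$. Move the rows of $\Xi$ by the isometry from $E$ to $E^*$ which matches their principal vectors, and call $X^*$ the new square matrix. By (\ref{split}), $\E\,\vol(X^*)^k=S_n(k)h(\alpha)$.

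Let $\vartheta_i$ be the principal angles between $E$ and $E^*$. Then $\det(P_{E^*}|_E)\le\exp(-\sum\sin^2\vartheta_i)$. The normalizing constant of ${\sf C}_{\alpha n}$ is at least $S_n(\alpha n)$, by (\ref{split}) for spherical rows. So the event $\sum\sin^2\vartheta_i>\e^4n$ has probability at most
$$\exp\big(-n^2(A\e^4+\Phi(A+1)+o(1))\big).$$
Now $\Phi(A)\sim-\frac14\log A$ and $\vol(X^*)\le1$. Hence this event contributes negligibly to $\E\,\vol(X^*)^k$ if $A=A(\e)$ is large.

Outside this event, the trace norm of $(X^*-X)/\sqrt n$ is at most
$$n^{-1/2}\|\Xi\|_{HS}\Big(2\sum\sin^2\vartheta_i\Big)^{1/2}\le2\e^2n.$$
By Mirsky's inequality $\sum|s_i^*-s_i|\le2\e^2n$, and so $\vol(X^*)\le e^{4\e n}\vol_\e(X)$. Therefore
$$\E\,\vol_\e(X)^k\ge e^{-4\e nk-o(n^2)}S_n(k).$$
A fibre of the map $X\mapsto X'$ of lemma \ref{flip} has at most $\exp(C\sqrt\e\log(1/\e)\,n^2)$ elements. Hence $Z_{n,k}\ge\exp(-C\sqrt\e\log(1/\e)\,n^2)\,S_n(k)$ for large $n$. Letting $\e\to0$ proves assertion 1.

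{\bf Third step: the limit law.} Apply Chebyshev's inequality to (\ref{upper}), with $k'/n$ slightly above and slightly below $c$. For every $\e>0$ we get
$$\Big|\frac1n\log\vol(\Xi)-\Phi'_{D/n}(c)\Big|\le\e,$$
outside an event of $\Prob_{n,k}$-probability at most $e^{-n^2/C(\e)}$, uniformly for $D$ as in (\ref{range}). The rows are exchangeable and have only $2^n$ subsets. So the same holds simultaneously for all sets of $D$ rows and all these $D$.

The sum of $\vol$ over all sets of $D$ rows is $e_D=e_D(s_1^2,\dots,s_n^2)$. With $y=1/(1+2c)$ we obtain
$$\Big|\frac1n\log e_D-{\cal E}(D/n)\Big|\le2\e,\qquad{\cal E}(\delta)=\int_0^\delta\log\frac{(1-t)(1-yt)}t\,dt.$$
Fix $\delta\in(\delta_0/2,\delta_0)$ and put $u=\delta/((1-\delta)(1-y\delta))$. The strictly concave function ${\cal E}(t)+t\log u$ is maximal at $t=\delta$. By Newton's inequalities the sequence $e_Du^D$, $0\le D\le n$, is log-concave. For small $\e$ its maximum is thus attained in the range (\ref{range}). Its sum is $\prod(1+us_i^2)$, whence
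$$\Big|\frac1n\sum_i\log(1+us_i^2)-{\cal E}(\delta)-\delta\log u\Big|\le3\e.$$

For the Marchenko--Pastur law $\varrho$ of ratio $y$, the quadratic equation of the Stieltjes transform reads $\int\frac{ut}{1+ut}\varrho(dt)=\delta$. Integrating from $\delta=0$ gives $\int\log(1+ut)\varrho(dt)={\cal E}(\delta)+\delta\log u$. Finally, the probabilities on $[0,\infty)$ with mean at most $1$ form a compact set. On this set the integrals of $\log(1+ut)$ are continuous, and by analyticity they separate points when $u$ runs over an interval. Assertion 2 follows.\\

{\bf Proof of corollary \ref{count}.}--- The event in question is ${\cal A}=\{\log\vol(X)\ge n\Phi'(c)\}$, and $I=c\Phi'-\Phi$. Chebyshev's inequality gives the upper bound. For $c<c'<c_0$, assertion 1 and the differentiability of $\Phi$ show that $\frac1n\log\vol(X)$ tends to $\Phi'(c')>\Phi'(c)$ in $\Prob_{n,c'n}$-probability. So $\cal A$ has uniform probability at least $e^{-n^2I(c')-o(n^2)}$, and we let $c'\downarrow c$. It follows that the uniform law on $\cal A$ has density at most $e^{o(n^2)}$ with respect to $\Prob_{n,cn}$, and assertion 2 applies.\\

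{\bf Proof of proposition \ref{large}.}--- Put $F_n(c)=n^{-2}\log Z_{n,cn}$. If $n$ is a power of $2$, there is a Hadamard matrix, so $F_n\ge-\log2$. But $\Phi(c)\le\Phi(5)<-0.71<-\log2$ for $c\ge5$.

Suppose that $\nu_X\to\nu_c$ in probability for all $c\ge c_1$. The derivative $F_n'(c)\le0$ is the $\Prob_{n,cn}$-mean of $\frac1n\sum\log s_i^2$, and $\int\log t\,\varrho(dt)=\Phi'(c)$. By upper semicontinuity, $\limsup F_n'(c)\le\Phi'(c)$ for $c\ge c_1$. Fatou's lemma gives $\limsup F_n(c)\le\Phi(c)-\Phi(c_1)$. This tends to $-\infty$ with $c$, a contradiction.

\section{Asymptotics of the two energies}

\begin{proposition}\label{key}--- There are absolute constants $0<\delta_0\le10^{-3}$ and $0<c_0\le\delta_0/4$ such that (\ref{thin}), (\ref{thick}) and (\ref{mass}) hold uniformly in the range (\ref{range}).
\end{proposition}

We shall exchange the rows of signs for spherical rows one at a time. Lemma \ref{onerow} allows this when the matrices seen by the row are delocalized, and lemma \ref{columns} provides the delocalization.

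An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. We use freely the Hanson--Wright and Brascamp--Lieb inequalities, the Bakry--\'Emery criterion, and Talagrand's inequality for convex Lipschitz functions (see Ledoux 2001 \cite{L}, Rudelson, Vershynin 2013 \cite{RV}).

\subsection{Concentration inequalities}

\begin{definition}--- A product measure $\rho$ on $\R^d$ is called standard if each coordinate is a uniform sign or a standard Gaussian. For a sign coordinate, $\partial_if$ is half the difference of the two values of $f$. A random vector $\xi$ is $\beta$-subgaussian if $\E\exp(\langle\xi,u\rangle^2/\beta)\le2$ for all unit vectors $u$. For $\phi\in C^4(\R^d)$ we put
$$\|\phi\|_*=\max_{0\le l\le4}d^{\,l/2-1}\sup\|\nabla^l\phi\|,$$
where $\|\cdot\|$ is the norm of a multilinear form.
\end{definition}

\begin{lemma}\label{poinc}--- Let $\rho$ be standard, $h\in\R^d$, and $\|\phi\|_*\le\e$, with $\e$ below an absolute constant. Then the probability $m_h\propto e^{\phi+\langle h,\cdot\rangle}\rho$ satisfies
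$$\Var_{m_h}f\le(1+C\e)\int\sum_i(\partial_if)^2\,dm_h.$$
\end{lemma}
{\bf Proof.}--- We use (Anari, Jain, Koehler, Pham, Vuong 2024 \cite{AJ}, theorem 2). It says that a measure proportional to $e^H$ on a discrete cube satisfies this inequality with constant $1+C\gamma$, if the Hessian of the multilinear extension of $H$ has norm at most $\gamma$ at every vertex, and $\gamma$ is below an absolute constant.

Replace each Gaussian coordinate by a normalized sum of many signs. The vector becomes $\eta=\sum\sigma_ia_i$, where the matrix with columns $a_i$ has norm $1$ and $\sum|a_i|^2=d$. For $i\ne j$, the $(i,j)$ entry of the multilinear Hessian is the mean over $u,v\in[0,2]$ of
$$\nabla^2\phi(\eta-u\sigma_ia_i-v\sigma_ja_j)[a_i,a_j].$$
Write this as its value at $u=v=0$, plus two first differences, plus a mixed difference. The first matrix has norm at most $\e$. The $i$-th row of the difference in $u$ has norm at most $2\e d^{-1/2}|a_i|^2$, and likewise for the columns of the difference in $v$. The mixed difference has entries at most $4\e d^{-1}|a_i|^2|a_j|^2$. So the last three matrices have Hilbert--Schmidt norms at most $2\e$, $2\e$, $4\e$. After deleting the diagonal we get $\gamma\le18\e$. The central limit theorem concludes.\\

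In particular every $m_h$ has covariance at most $1+C\e$, so $m_0$ is $C$-subgaussian when $\phi$ is even. Also, if $\sum(\partial_if)^2\le1$, then $f$ has exponential tails around its mean, with absolute constants (Aida, Stroock 1994 \cite{AS}).

\begin{lemma}\label{smin}--- Let $M$ be a random matrix with $N$ rows, each $\beta$-subgaussian given the previous ones.
\begin{enumerate}
\item For a fixed unit vector $u$, $|Mu|^2\le4\beta N$ outside an event of probability $e^{-N}$.
\item Let $T>0$. Outside an event of probability $e^{-N}$ the following holds: if every row has squared distance at least $T$ from the span of the previous ones, then $MM^T\ge\frac T8e^{-8\beta N/T}$.
\end{enumerate}
\end{lemma}
{\bf Proof.}--- Let $g_i$ be the inner product of the $i$-th row $\xi_i$ with a vector of norm at most $1$ determined by the previous rows. Then $\E\exp(\sum g_i^2/\beta)\le2^N$, so $\sum g_i^2\le4\beta N$ outside an event of probability $(2e^{-4})^N$. This proves 1.

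For 2, fix a unit vector $b\in\R^N$. Let $x_i$ be the shortest solution of $\langle\xi_l,x\rangle=b_l$, $l\le i$. Put $g_i=\langle\xi_i,x_{i-1}\rangle/|x_{i-1}|$, or $0$ if this is undefined. Under the condition on the distances,
$$|x_i|^2\le|x_{i-1}|^2+\frac{(b_i-\langle\xi_i,x_{i-1}\rangle)^2}T\le|x_{i-1}|^2\Big(1+\frac{2g_i^2}T\Big)+\frac{2b_i^2}T.$$
Hence $|(MM^T)^{-1/2}b|^2=|x_N|^2\le\frac2Te^{8\beta N/T}$. Take a union bound over a $\frac12$-net of $5^N$ vectors $b$.

\begin{lemma}\label{columns}--- Let $M$ be a $p\times n$ matrix, with $p$ of order $n$, whose rows are independent vectors of signs or of standard Gaussians. Let $R$ be an independent variable. Let $\pi$ be the law obtained by tilting with a weight $w(M,R)$ which is invariant under signed permutations of the columns. Let $W(M,R)$ be an $n\times n$ matrix which is conjugated by these permutations.

For $i\ne j$, let $\eta\in\R^d$, $d=2p$, be the pair of columns $i,j$. Fix $L\ge2$. Suppose that $\pi$-w.o.p., uniformly in $i,j$, we have $|\eta|\le L\sqrt d$ and the other data are such that, on the whole ball $|\eta|\le2L\sqrt d$,
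$$\|\nabla_\eta^l\log w\|\le\e\,d^{1-l/2}\quad(1\le l\le4),\qquad\|\nabla_\eta^lW\|=O(d^{-l/2})\quad(0\le l\le2).$$
If $\e$ is below a constant depending only on $L$, then $\pi$-w.o.p.
$$\max_{i\ne j}\big(|W_{ij}|+|W_{ii}-W_{jj}|\big)\le n^{-1/2}\log^2n.$$
\end{lemma}
{\bf Proof.}--- Fix such other data. Let $\chi$ be a smooth radial cut-off, equal to $1$ on the ball $B$ of radius $L\sqrt d$ and supported in $2B$. Put $\phi=\chi\cdot(\log w-\log w(0))$. Then $\|\phi\|_*\le CL\e$, so lemma \ref{poinc} applies, and $m_0(B)\ge\frac12$. On $B$ the conditional law of $\eta$ is proportional to $m_0$, hence at most $2m_0$.

Let $f$ be $\chi W_{ij}$ or $\chi(W_{ii}-W_{jj})$. It is odd under the change of sign of one column, or under the exchange of the two columns. So its $m_0$-mean is zero. The bounds on the first two derivatives give $\sum(\partial_lf)^2=O(1/d)$. The exponential tails and a union bound finish the proof.

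\subsection{Exchange of one row}

\begin{definition}--- A sequence of finite families of real symmetric $n\times n$ matrices, with bounded norms, is delocalized if every fixed product $W$ of them satisfies $\max_{i\ne j}(|W_{ij}|+|W_{ii}-W_{jj}|)=O(n^{-1/2+\e})$ for all $\e>0$. The width of a symmetric matrix is the diameter of its spectrum.
\end{definition}

We need the following case of (Dudeja, Sen, Lu 2024 \cite{DSL}, theorem 3). Let $\Psi$ be delocalized, with converging spectral moments, and conjugate it by a diagonal matrix of independent signs. Let $g$ be a fixed number of independent standard Gaussian vectors. Consider a fixed number of iterations
$$z^{l+1}=\Psi f_l(z^1,\dots,z^l;g)+\tilde f_l(z^1,\dots,z^l;g),$$
where $f_l,\tilde f_l$ are fixed Lipschitz functions applied to each coordinate. Then $|z^l|^2/n$ converges in probability, and its limit depends on $\Psi$ only through the limiting moments.

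In the next lemma, the passage through Langevin dynamics follows an idea of (Fan, Misiakiewicz, Wang, Wen 2026 \cite{FMWW}). The second moment argument follows (Bhattacharya, Sen 2016 \cite{BS}). Here $\xi$ is a single row.

\begin{lemma}\label{ising}--- Let $J$ be delocalized, ${\cal Z}(J)=\E e^{\xi^TJ\xi/2}$ and ${\cal Z}^\circ(J)=\E^\circ e^{\xi^TJ\xi/2}$. If $J$ has width at most $1-\kappa$, with $\kappa>0$ fixed, then ${\cal Z}(J)\le e^{o(n)}{\cal Z}^\circ(J)$. If $\|J\|$ is below an absolute constant, then ${\cal Z}(J)=e^{o(n)}{\cal Z}^\circ(J)$.
\end{lemma}
{\bf Proof.}--- Let $O$ be Haar distributed on $SO(n)$. We first show that
\begin{equation}\label{haar}\log{\cal Z}(J)=\E_O\log{\cal Z}(OJO^T)+o(n).\end{equation}
Add a scalar to $J$, approximate the square root by a polynomial, and pass to a subsequence. We may then assume that $J=\Psi^2\le1-\kappa/2$, where $\Psi$ is delocalized with converging moments. For $0<t\le1$,
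$${\cal Z}(tJ)=(2\pi)^{-n/2}\int e^{-U(z)}dz,\qquad U(z)=\frac{|z|^2}2-\sum_i\log\cosh(\sqrt t\,\Psi z)_i,$$
and $\kappa/2\le\nabla^2U\le1$. By scaling, $2t\,\partial_t\log{\cal Z}(tJ)+n$ is the mean of $|z|^2$ for the probability proportional to $e^{-U}$.

Consider the iteration $z\mapsto z-h\nabla U(z)+\sqrt{2h}\,g_l$, started at $0$, with $h\le1$. After $l$ steps its law is within Wasserstein distance $C_\kappa((1-\kappa h/2)^l+\sqrt h)\sqrt n$ of that probability (Dalalyan, Karagulyan 2019 \cite{DK}, theorem 1). This iteration is of the form above. Conjugation by signs does not change the law of $|z|^2/n$, which is uniformly integrable. Moreover $O\Psi O^T$ is almost surely delocalized, by concentration on $SO(n)$. So the bounded quantity $\frac1n\partial_t\log{\cal Z}(tJ)$ has the same limit for $J$ and for $OJO^T$. Integration in $t$ gives (\ref{haar}).

Since $\E_O{\cal Z}(OJO^T)={\cal Z}^\circ(J)$, Jensen's inequality proves the first assertion. For the second, let $(u,v)$ be a uniform orthonormal pair, and let $q$ be the average of $n$ independent signs. Passing from two rows to their sum and difference, we get
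$$\E_O{\cal Z}(OJO^T)^2=\E\exp\Big(\frac n2(u^TJu+v^TJv)+\frac{nq}2(u^TJu-v^TJv)\Big).$$
For small $\|J\|$, the Haar measure tilted by the first term has Bakry--\'Emery curvature at least $n/C$. Under it $u^TJu-v^TJv$ is centred. So the second term costs a factor at most $\E e^{C\|J\|^2nq^2}\le2$. The first term alone gives at most $Cn\,{\cal Z}^\circ(J)^2$. Indeed, two independent uniform unit vectors satisfy $|\langle u,v\rangle|\le1/n$ with probability at least $1/n$, and orthogonalizing them then changes the exponent by $O(1)$.

By the Paley--Zygmund inequality, ${\cal Z}(OJO^T)\ge{\cal Z}^\circ(J)/2$ with probability at least $1/(Cn)$. But $\frac1n\log{\cal Z}(OJO^T)$ is Lipschitz in $O$, so it concentrates exponentially. With (\ref{haar}) this concludes.

\begin{lemma}\label{onerow}--- 1. Let $M_1,\dots,M_r$ be delocalized, and let $q(\xi)=(\xi^TM_l\xi/n)_l$. Let $\cal Q$ be the convex hull of the values of $q$ on the sphere. Let $g=g_n$ be of class $C^1$ near $\cal Q$, with uniformly bounded gradient on $\cal Q$. Suppose that $2\sum\partial_lg(q)M_l$ has width at most $1-\kappa$ for all $q\in\cal Q$, with $\kappa>0$ fixed. Then
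$$\E e^{ng(q(\xi))}\le e^{o(n)}\,\E^\circ e^{ng(q(\xi))}.$$
2. If $Q$ is a delocalized projection with rank of order $n$, and $k/\tr Q$ is below an absolute constant, then $\E|Q\xi|^{2k}\ge e^{-o(n)}\E^\circ|Q\xi|^{2k}$.
\end{lemma}
{\bf Proof.}--- 1) Let $\cal T$ be the convex hull of $\nabla g({\cal Q})$. The bound on the width holds throughout $\cal T$. Put $\Lambda(t)=\frac1n\log\E^\circ e^{nt\cdot q}$. Cover $\cal Q$ by $O(n^r)$ cubes of side $1/n$, and take $p\in\cal Q$ in the cube which contributes most to $\E e^{ng}$.

Let $t$ maximize $t\cdot p-\Lambda(t)$ on $\cal T$, and let $p'=\nabla\Lambda(t)\in\cal Q$. By optimality, $t'\cdot(p-p')\le t\cdot(p-p')$ for all $t'\in\cal T$. Hence $g(p)-g(p')\le t\cdot(p-p')$. Chebyshev's inequality and lemma \ref{ising} give
$$\frac1n\log\E e^{ng}\le g(p)-t\cdot p+\Lambda(t)+o(1)\le g(p')-t\cdot p'+\Lambda(t)+o(1).$$
The spherical measure tilted by $e^{nt\cdot q}$ has Bakry--\'Emery curvature at least $\kappa-2/n$. Under it $q-p'\to0$ in probability. So the right side is at most $\frac1n\log\E^\circ e^{ng}+o(1)$.

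2) Let $u(t)\ge\tr Q$ be the mean of $|Q\xi|^2$ for signs tilted by $e^{t|Q\xi|^2}$. Choose $t\le k/\tr Q$ with $tu(t)=k$, and write $u=u(t)$. By lemma \ref{poinc}, $|Q\xi|^2/u\to1$ in probability under the tilted law. Thus $\E|Q\xi|^{2k}\ge u^ke^{-k-o(n)}{\cal Z}(2tQ)$. The tangent inequality for the logarithm gives $\E^\circ|Q\xi|^{2k}\le u^ke^{-k}{\cal Z}^\circ(2tQ)$. Apply lemma \ref{ising}.

\subsection{Exchange of all the rows}

Each quantity in (\ref{thin})--(\ref{mass}) is a ratio $\E w/\E^\circ w$. After averaging over $F$, the weight $w$ is homogeneous of degree $2k$ in each row. When there are two matrices, it is symmetric in them.

A \emph{hybrid} is a choice, for each row, of the sign or the spherical distribution. We denote by $\pi$ the corresponding law, including $F$, tilted by $w$. By homogeneity, using Gaussian rows in place of spherical ones does not change the joint $\pi$-law of $F$ and the directions of the rows. We do so whenever we study $\pi$.

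Let two hybrids differ in one row $\xi$, made of signs in the first and spherical in the second. Let $\sf Z$ and ${\sf Z}^\circ$ be the two means of $w$. With $\pi$ the law of the first hybrid,
\begin{equation}\label{ratio}{\sf Z}^\circ/{\sf Z}\ge\E_\pi\big[\E^\circ_\xi w\,/\,\E_\xi w\big].\end{equation}
Suppose that $w$ depends on $\xi$ through finitely many quadratic forms, and that

\smallskip
(a) in every hybrid, each product of their matrices satisfies the conclusion of lemma \ref{columns};

(b) $\E_\xi w\le e^{o(n)}\E^\circ_\xi w$ whenever these matrices are delocalized.
\smallskip

Choose for each $n$ the worst hybrid and the worst row. By (a), there is an event of probability at least $\frac12$ on which the conclusion holds for all products of length at most $l_n$, where $l_n\to\infty$ slowly. Apply (b) to the worst configuration in this event. Then (\ref{ratio}) gives ${\sf Z}\le e^{o(n)}{\sf Z}^\circ$ uniformly. After at most $2n$ exchanges, $\E w\le e^{o(n^2)}\E^\circ w$. By symmetry it suffices to check (a) and (b) for rows of the first matrix. If (b) holds in the opposite direction, so does the conclusion.\\

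{\bf Proof of (\ref{thin}).}--- Put $\delta=D/n$ and $s=100D$. In this proof the constants $C$ are absolute, $k\le D$, and $\delta_0$ is chosen small at the end. Let $\Xi,\Xi'$ have $D$ rows, with row spaces $E,E'$. Let $G$ be an independent Gaussian $D\times n$ matrix, $H=\binom{\Xi'}G$ and $F=\row H$. The weight is
$$w=\vol(\Xi)^k\,\vol(\Xi')^k\det(P_F|_E)^s=\vol(\Xi)^{k-s}\,\vol(\Xi')^k\,\vol(\Xi P_F)^s.$$
Fix a row $\xi$ of $\Xi$, and let $\Xi_-$ be the other rows. Let $P_0$ project on $\row\Xi_-$, and $P$ on $F\cap\ker\Xi_-$. Their ranks are $D-1$ and $D+1$, and $PP_0=0$. As a function of $\xi$,
\begin{equation}\label{rowthin}w\propto x^sy^{k-s},\qquad x=|P\xi|^2/n\ \le\ y=|\xi-P_0\xi|^2/n.\end{equation}

{\bf First step.} We show that $\pi$-w.o.p.
\begin{equation}\label{weak}\sum_i(P_F)_{ii}^2\le C\delta^{1/4}D.\end{equation}
Before tilting, $\E w^2\le e^{CD^2}$ by Hadamard's inequality. Also $w\ge\delta^{CD^2}$ with probability at least $\frac12$, by Gram--Schmidt and Hanson--Wright. So an event of untilted probability $p$ has $\pi$-probability at most $\delta^{-CD^2}\sqrt p$.

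Let $\tilde H=H/\sqrt n$ and $U=(HH^T)^{-1/2}H$. With $\|\cdot\|_1$ the trace norm, consider
$$\|U-\tilde H\|_{HS}^2=2D+\|\tilde H\|_{HS}^2-2\|\tilde H\|_1,\qquad\Theta^2=\sum_i\big(|\tilde He_i|-2\sqrt\delta\big)_+^2.$$
Both have untilted mean at most $C\delta D$; the first is bounded by $\|\tilde H\tilde H^T-1\|_{HS}^2$. The functions $\|\tilde H\|_{HS}$, $\Theta$ and $(2D)^{-1/2}\|\tilde H\|_1$ of $H$ are convex and $n^{-1/2}$-Lipschitz. So both quantities are at most $\delta^{1/4}D$, outside an event of probability $C\exp(-\delta^{-1/2}D^2/C)$. This event remains negligible under $\pi$.

Now $t=|Ue_i|\le1$ satisfies $t^2=(P_F)_{ii}$ and $t^4\le16\delta t^2+4(t-2\sqrt\delta)_+^2$. Summing over $i$ gives (\ref{weak}).

{\bf Second step.} We show that under (\ref{weak}) the row $\xi$ is $C$-subgaussian, given all the other data. Let $\rho$ be its untilted law. Put $\phi=(k-s)\chi(y)\log y$, where $\chi$ is a smooth cut-off equal to $1$ on $[\frac12,2]$ and supported in $[\frac14,3]$. Then $\|\phi\|_*\le C\delta$ and $|\phi|\le CD|y-1|$.

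The weights $x^sy^{k-s}$ and $x^se^\phi$ are both at most $e^{CD}(1+y)^s$. They agree outside a set of $\rho$-measure $e^{-n/C}$, and $\int x^se^\phi d\rho\ge e^{-CD}\delta^s$ by Jensen's inequality. By H\"older's inequality, for small $\delta$, a set of $\rho$-measure $e^{-n/C}$ carries an exponentially small fraction of either weight. This stays true after multiplication by $e^{\langle\xi,u\rangle^2/8}$, $|u|=1$. So it suffices to treat $x^se^\phi\rho$. The same bounds show that w.o.p.
\begin{equation}\label{dist}|P\xi|^2\ge D/C,\qquad{\rm dist}(\xi,\,E'+\row\Xi_-)^2\ge n/2.\end{equation}

Let $m_h$ be as in lemma \ref{poinc}, and let $\hat m$ be the Laplace transform of $m_0$. For $0<t\le t_0=1-e^{-202}$, put
$$m^{(t)}=e^{t|P\xi|^2/2-\psi(t)}m_0,$$
where $\psi(t)$ makes it a probability. As in (Bauerschmidt, Bodineau 2019 \cite{BB}), $m^{(t)}$ is a mixture of the $m_h$, where $h$ has density proportional to $e^{-|h|^2/2t}\hat m(h)$ on the range of $P$. This density is uniformly log-concave, because $1/t_0-1-C\delta\ge1/C$. Moreover $|\nabla_h\int f\,dm_h|^2\le2\Var_{m_h}f$.

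By the Brascamp--Lieb inequality, $m^{(t)}$ therefore satisfies the inequality of lemma \ref{poinc} with an absolute constant. The same argument applies to its linear tilts. So $m^{(t)}$, which is even, is $C$-subgaussian. Also the variance of $|P\xi|^2$ under $m^{(t)}$ is at most $C(v+D)$, where $v=2\psi'(t)$ is its mean.

We claim that $tv=2s$ for some $t\le t_0$. Hanson--Wright gives $\log\int e^\phi d\rho\le C\delta D$. Under the product measure proportional to $e^{\langle h,\xi\rangle}\rho$, the mean of $n|y-1|$ is at most $C(D+|h|^2)$. By Jensen's inequality,
$$\log\hat m(h)\ge\frac{|h|^2}2-\sum_ih_i^4-C\delta(D+|h|^2).$$
Now $e^{\psi(t_0)}$ is the mean of $\hat m$ under $N(0,t_0P)$. Apply Jensen's inequality under $N(0,\frac{t_0}{1-t_0}P)$, and use $P\le P_F$ and (\ref{weak}). This gives
$$t_0\psi'(t_0)\ge\psi(t_0)\ge101D-C\delta^{1/4}D\ge s,$$
and the claim follows by continuity.

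For this $t$, the density of $x^sm_0$ with respect to $m^{(t)}$ is proportional to $(ze^{1-z})^s\le1$, where $z=|P\xi|^2/v$. Since $v\ge2s$, we have $|z-1|\le C/\sqrt s$ with $m^{(t)}$-probability at least $\frac12$. So the normalized density is at most $C$, and the row is $C$-subgaussian.

{\bf Third step.} We check (a). Condition on $H$, and apply lemma \ref{smin} with (\ref{dist}). We get, w.o.p.\ and for all $i$,
$$\Xi P_F\Xi^T\ge D/C,\qquad\Xi\Xi^T\ge\Xi P_{E'^\perp}\Xi^T\ge n/C,\qquad|\Xi e_i|+|\Xi P_{E'^\perp}e_i|\le C\sqrt D.$$
By the symmetry between the two matrices, also $\Xi'\Xi'^T\ge n/C$ and $|\Xi'e_i|\le C\sqrt D$. Consequently $|P_{E+E'}e_i|\le C\sqrt\delta$.

The weight depends on $G$ only through the row space of $GP_{E'^\perp}$. So $GP_{E'}$ and the singular values of $GP_{E'^\perp}$ keep their untilted law. Hence $HH^T\ge n/C$ and $\|G\|\le3\sqrt n$ w.o.p. Given $\Xi,\Xi'$, the law of $G$ is invariant under the rotations of $(E+E')^\perp$. Splitting $e_i$ along $E+E'$ and its complement, we obtain $|Ge_i|\le C\sqrt D$ w.o.p.

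Apply lemma \ref{columns} to the matrix made of $\Xi,\Xi',G$, with $d=6D$. We have shown that $|\eta|\le L\sqrt d$ w.o.p., with $L$ absolute. Move $\eta$ to any complex vector of norm at most $3L\sqrt d$. The matrices $\Xi\Xi^T$, $\Xi'\Xi'^T$, $\Gamma=HH^T$ and $\Xi H^T$ change by matrices of bounded rank and of norm at most $CD$. Recall that $\Xi P_F\Xi^T=\Xi H^T\Gamma^{-1}H\Xi^T$, and that $\Xi H^T\Gamma^{-1/2}$ has singular values at least $\sqrt{D/C}$.

It follows that each matrix $B$ among $\Xi\Xi^T$, $\Xi'\Xi'^T$, $\Gamma$, $\Xi P_F\Xi^T$ becomes $B^{1/2}(1+\Delta)B^{1/2}$, with $\Delta$ of bounded rank and $\|\Delta\|\le C\sqrt\delta$. The same holds with $\Xi_-$ in place of $\Xi$. So $\log w$ is holomorphic on this complex ball, and varies by at most $C\sqrt\delta\,D$ on it. The matrices $P_0$, $P_F$ and
$$P=P_F-P_F\Xi_-^T(\Xi_-P_F\Xi_-^T)^{-1}\Xi_-P_F$$
are holomorphic and bounded there. Cauchy's estimates give the hypotheses of lemma \ref{columns} with $\e=C\sqrt\delta$.

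{\bf Fourth step.} We check (b). On the sphere $y=1-|P_0\xi|^2/n$. Let $\log_u$ be the logarithm on $[u,\infty)$, continued by its tangent to the left of $u$. Put $x_0=200.5\,\delta$, $y_0=1-10^{-4}$ and
$$ng=s\log_{x_0}x-(s-k)\log_{y_0}y.$$
The matrices in the width condition of lemma \ref{onerow} lie between $0$ and $2s/(nx_0)=400/401$. So $\E e^{ng}\le e^{o(n)}\E^\circ e^{ng}$.

The event $y<y_0$ has probability $e^{-n/C}$, and is negligible as in the second step. On its complement $x^sy^{k-s}\le e^{ng}$, with equality if $x\ge x_0$. It remains to see that the region $x<x_0$ does not matter on the sphere. There, given $y$, the density of $x$ is proportional to $x^{(D-1)/2}(y-x)^{(n-2D-2)/2}$. For $x\le x_0$ and $y\ge y_0$, its product with $e^{ng}$ has logarithmic derivative at least
$$\frac n2\Big(\frac{201-1/D}{200.5}-\frac1{y_0-x_0}\Big)>0.$$
So the integral of this product over $[0,x_0]$ is at most $Cn$ times its integral over $[x_0,x_0+1/n]$. This proves (b), and (\ref{thin}) follows. We now fix $\delta_0$.\\

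{\bf Proof of (\ref{thick}).}--- From now on the constants may depend on $\delta_0$, and $c_0$ is chosen small at the end. Let $Y,Y'$ have $n-D$ rows, with kernels $V,V'$. We realize $F\supset V'$ by
$$P_F=1-U^TR^TRU,\qquad U=(Y'Y'^T)^{-1/2}Y',$$
where $R$ is an independent uniform $(n-2D)\times(n-D)$ matrix with orthonormal rows.

{\bf First step.} We smooth the logarithm. For spherical rows, the eigenvalues $x_i$ of $P_F|_V$ have density proportional to
$$\prod_ix_i^{(D-1)/2}(1-x_i)^{(n-3D-1)/2}\prod_{i<j}|x_i-x_j|.$$
A polynomial $p$ of degree less than $D$ satisfies $\delta\sup_{[0,\delta]}|p|\le C^D\int_{\delta/2}^\delta|p|$ with $C$ absolute, as one sees by expanding in Legendre polynomials. Let $x_0$ now be a sufficiently small multiple of $\delta_0$. Then, as a function of one variable, the density has less mass on $[0,x_0]$ than on $[\delta/2,\delta]$. Treating the variables in turn, we get
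\begin{equation}\label{trunc}\E^\circ\prod_i\max(x_i,x_0)^k\le2^D\,\E^\circ\prod_ix_i^k.\end{equation}

Choose $\ell_0\in C_c^\infty(\R)$ with $\log x\le\ell_0(x)\le\log\max(x,x_0)$ on $(0,1]$. The real part of an almost analytic extension of $\ell_0$ has compact support and Laplacian $O(|{\rm Im}\,z|^8)$. By Green's formula and Riemann sums, for every $\e>0$ there is a finite sum
$$\ell(x)=\sum_j\omega_j\log|z_j-x|,\qquad|z_j|\le C,\quad\sum_j|\omega_j|\,|{\rm Im}\,z_j|^{-8}\le C,$$
with $|\ell-\ell_0|\le\e$ on $[0,1]$. Here $C$ does not depend on $\e$. Put
$$w=\vol(Y)^k\,\vol(Y')^k\exp\big(k\tr\ell(P_F|_V)\big).$$
For spherical rows the volumes are independent of $V$ and $F$. By (\ref{trunc}), the left side of (\ref{thick}) is thus at most $2^De^{2\e kD}\,\E w/\E^\circ w$. So it suffices to check (a) and (b) for $w$, with $c_0$ independent of $\e$.

{\bf Second step.} Fix a row $\xi$ of $Y$. Let $Q$ project on the kernel of the other rows of $Y$, and put
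$$M_j=Q(z_j-QP_FQ)^{-1}Q,\qquad q_0=|Q\xi|^2/n,\qquad q_j=\xi^TM_j\xi/n.$$
By Cramer's rule, as a function of $\xi$,
$$w\propto e^{kf},\qquad f=\log q_0+\sum_j\omega_j\log|q_j/q_0|.$$
The ratio $q_j/q_0$ is the Stieltjes transform at $z_j$ of a probability on $[0,1]$. This remains true on the convex hull of the values of $q$. Hence $|{\rm Im}\,z_j|/C\le|q_j/q_0|\le1/|{\rm Im}\,z_j|$.

Let $\chi$ be a smooth cut-off, equal to $1$ on $[\delta_0/4,2]$ and supported in $[\delta_0/8,3]$. Put $\phi=k\chi(q_0)f$. Each derivative of $\log|q_j|$ costs at most a factor $C|{\rm Im}\,z_j|^{-2}n^{-1/2}$, so $\|\phi\|_*\le Cc_0$. The event $q_0\notin[\delta_0/4,2]$ has probability $e^{-n/C}$ for sign, spherical and Gaussian rows, and $f\le C+\log q_0$. For small $c_0$, H\"older's inequality shows as before that this event is negligible for both $e^{kf}$ and $e^\phi$.

Apply lemma \ref{onerow} to $g=\phi/n$, with $Q$ and the real and imaginary parts of the $M_j$. The matrices in the width condition have norm at most $Cc_0$. This proves (b).

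By lemma \ref{poinc}, the row is also $C$-subgaussian given the other data, and $|Q\xi|^2\ge\delta_0n/4$ w.o.p. Averaging over $F$ and using the symmetry, the same holds for each row of $Y$ or $Y'$, given the other rows of both matrices.

{\bf Third step.} We check (a), applying lemma \ref{columns} to the matrix made of $Y$ and $Y'$. Let $Y_0,Y_0'$ be these matrices without the columns $i,j$. By subgaussianity, w.o.p.\ each row is at squared distance at least $\delta_0n/5$ from the span of $e_i,e_j$ and the other rows of its matrix. Lemma \ref{smin} gives, w.o.p.,
$$Y_0Y_0^T\ge n/C,\qquad Y_0'Y_0'^T\ge n/C,\qquad|\eta|\le L\sqrt d,$$
for a constant $L$. The first two bounds then hold for $YY^T$ and $Y'Y'^T$, whatever the real value of $\eta$.

The projection $P_V$ is a block of $\varphi({\cal H})$, where ${\cal H}=n^{-1/2}\big(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\big)$ and $\varphi$ is a fixed smooth function with compactly supported derivative. The same is true of $U$, with $Y'$ in place of $Y$, and of $Q$, with one row removed. The matrix $\cal H$ is affine in $\eta$, and its derivative in a unit direction has trace norm at most $Cn^{-1/2}$. By the Fourier formula for $\varphi'$, the derivatives of $P_V$, $Q$, $U$ and $P_F$ of order $1\le l\le4$ have trace norm at most $Cn^{-l/2}$.

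Up to constants, $\tr\ell(P_F|_V)$ equals $\sum\omega_j\log|\det(z_j-P_VP_FP_V)|$. Likewise $\log\vol(Y)$ equals $\log\det(1+\eta_Y^T(Y_0Y_0^T)^{-1}\eta_Y)$, where $\eta_Y$ is the pair of columns of $Y$. Hence $\|\nabla_\eta^l\log w\|\le Cc_0n^{1-l/2}$ on the required ball, with $C$ independent of $\e$. Products of $Q$ and the real and imaginary parts of the $M_j$ have derivatives $O(n^{-l/2})$. So lemma \ref{columns} applies for small $c_0$. This proves (a), and (\ref{thick}) follows.\\

{\bf Proof of (\ref{mass}).}--- Take a single matrix $Y$, with $D$ or $n-D$ rows, and $w=\vol(Y)^k$. The last two steps apply with $\ell=0$. They only used that the number of rows and the dimension of the kernel are at least $\delta_0n/2$. So (a) and (b) hold. Here $w\propto|Q\xi|^{2k}$, and the second part of lemma \ref{onerow} gives (b) in the opposite direction. Therefore $\E w=e^{o(n^2)}\E^\circ w$. This ends the proof of proposition \ref{key}.

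\end{document}
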